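# The price of sequencing errors in small-sample estimation of the mutational support

Claude

*Autonomous unpublished manuscript*

**Abstract**—The mutational support of a viral population is the number of genomic sites at which it carries a mutation. We ask how large a sequencing error rate can be tolerated when this number is estimated from a small sample. In our model, $k$ sites have independent Poisson counts, every mutation has frequency at least $p$, and errors occur at a known rate $\eta$ per site and genome. We determine, up to a factor $1+o(1)$, the number of genomes needed for root mean squared error $\varepsilon k$, when $\varepsilon$ is bounded away from $1/2$ and $\log(1/\varepsilon)=o(\log k)$. For fixed $\varepsilon$, errors are asymptotically free if and only if $\eta=o(p\log^2k)$. Above this scale, the number of genomes has order $\eta/(p^2\log^3k)$, so the advantage over threshold counting grows from $\log k$ to $\log^3k$. The leading constant is given by a planar obstacle problem, which we solve in closed form up to a transition at $\log k/(\pi^2+4)$ expected errors per site. If the error rate is only known to be at most $\eta$, the answer is unchanged as $\varepsilon\to0$, provided that a fixed fraction of sites is unmutated. Unknown site-specific rates at most $\eta$ cost a constant factor, given a control library of proportional depth.

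**Index Terms**—Small-sample support estimation, sequencing errors, minmax risk, regularized weighted Chebyshev approximation, obstacle problem.

## 1 INTRODUCTION

Early in an outbreak, most circulating mutations appear in few or none of the sequenced genomes. Rana, Chien, Peng and Milenkovic [1] therefore estimate the *mutational support* of SARS-CoV-2 with regularized weighted Chebyshev (RWC) estimators, which account for unseen mutations. They leave sequencing errors out of the model, arguing that these are rare and random and should matter little.

In the worst case, an estimator that ignores errors cannot tolerate them. Let $p$ be the smallest mutation frequency and $\eta$ the error rate. If $\eta\ge p$, a population without mutations produces the same counts as an error-free population mutated at every site. This does not rule out a corrected estimator. The question is then how many genomes the errors really cost.

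We make three contributions. First, for a known error rate, we find the asymptotic minmax risk with its exact constant, as long as that risk is $k^{-o(1)}$ (Theorem 2.1). Errors replace $\log k$ in the risk by a smaller quantity $T$. With $b$ expected errors per site,
$$T=\log k-\frac{\pi^2}{3}\,b\qquad\text{if and only if}\qquad b\le\frac{\log k}{\pi^2+4},$$
and beyond this point $T$ has order $(\log k)^{3/2}/\sqrt b$ (Theorem 2.2).

Second, we deduce the number of genomes required (Corollary 3.1). At fixed accuracy, errors may be more frequent than the rarest mutations by any factor $o(\log^2k)$ at no asymptotic cost.

Third, we give two settings in which the error rates need not be known (Theorem 2.3).

Without errors, the logarithmic advantage over counting is due to Valiant and Valiant [2]. Wu and Yang [3] found its dependence on the accuracy up to constant factors, and RWC estimators were introduced in [4]. The closest work with noise is that of Chien, Milenkovic and Nedich [5]. Their channel deletes and repeats samples, so it never produces a symbol outside the support. In population genetics and ecology, errors are often handled by discarding or re-estimating singletons [6], [7]. We know of no earlier minmax rate for Poisson support estimation with false symbols.

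The exponent $3/2$ has a Gaussian precedent. Carpentier, Delattre, Roquain and Verzelen [8] obtained it, up to constants, for estimating the smallest of many means. The number of nonzero Gaussian means of arbitrary sign was studied in [9]. Our results give the exact constant for counting nonzero means that are nonnegative (Corollary 3.2).

Our use of convex duality with complex analysis follows Polyanskiy and Wu [10]; see also Eriksson [11]. Discretizing a potential is a standard device of weighted approximation [12].

As in the Poissonized analysis of [1], we treat sites as independent, so linkage and shared ancestry are not modeled. All results are asymptotic in $k$.

The Methods Section contains the model, estimators and theorems. Their consequences appear in the Results and Discussion Section, and the theorems are proved in the Supplement.

## 2 METHODS

### 2.1 The error model

We sequence $m$ genomes of length $k$. Site $i$ is mutated with frequency $p_i$, which is either zero or at least $p$. Put
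$$b=m\eta,\qquad \delta=mp,\qquad \lambda_i=mp_i,\qquad L=\log k .$$
We observe independent counts
$$N_i\sim\mathrm{Poi}(b+\lambda_i),\qquad \lambda_i\in\{0\}\cup[\delta,\infty),\qquad i=1,\dots,k .$$
The mutational support is $S=\#\{i:\lambda_i>0\}$, and the minmax risk is
$$R^*(k,b,\delta)=\inf_{\hat S}\sup_{\lambda}\mathbb E\Big(\frac{\hat S-S}{k}\Big)^2 .$$
A genome can carry any number of mutations, so we do not constrain $\sum_ip_i$. Binomial counts are treated in Section 3.2.

### 2.2 Error-corrected estimators

For $w$ in the complex disc $D=\{|w-1|<1\}$, let $h_w(N)=(1-w)^Ne^{bw}$. If $N\sim\mathrm{Poi}(b+\lambda)$, then
$$\mathbb E\,h_w(N)=e^{-\lambda w},\qquad \mathbb E|h_w(N)|^2\le e^{b|w|^2}. \tag{1}$$
Indeed, the second moment equals $\exp\big(b|w|^2+\lambda(|1-w|^2-1)\big)$.

Take finitely many pairs $(a_j,w_j)\in\mathbb C\times D$, closed under conjugation, and set
$$\hat S=k-\sum_{i=1}^k\sum_ja_jh_{w_j}(N_i).$$
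By (1), the root mean squared error of $\hat S/k$ is at most
$$\sup_{\lambda\in\{0\}\cup[\delta,\infty)}\Big|\sum_ja_je^{-\lambda w_j}-\mathbf 1_{\{\lambda=0\}}\Big|+\frac1{\sqrt k}\sum_j|a_j|e^{b|w_j|^2/2}. \tag{2}$$
As in the RWC program, the first term bounds the bias and the second is a regularizer that controls the variance. Errors enter only through the regularizer. The estimator is additive over sites, and hence over genes.

### 2.3 The minmax risk

Let $\mathbb H=\{\operatorname{Re}w>0\}$. Let $g\ge0$ be a bounded lower semicontinuous function on $\mathbb H$ with bounded support, which we call an *obstacle*. Write $V_g$ for its least superharmonic majorant, and define
$$\operatorname{cap}(g)=\lim_{x\to+\infty}xV_g(x).$$
For $\beta\ge0$, set
$$g_\beta(w)=\tfrac12\big(1-\beta|w|^2\big)_+\mathbf 1_D(w),\qquad \tau(\beta)=\operatorname{cap}(g_\beta).$$
Finally, let
$$T=T(k,b)=L\,\tau(b/L),\qquad \Psi(y)=\frac1{1+\cosh(2\sqrt y)} .$$

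**Theorem 2.1.** *Let $k\to\infty$, let $b=b_k\ge0$ be arbitrary, and suppose that $\delta=\delta_k$ satisfies*
$$\liminf\delta T>0,\qquad \delta T=o(L^2). \tag{3}$$
*Then*
$$\sqrt{R^*(k,b,\delta)}=\Psi\big((1+o(1))\,\delta T\big).$$
*The same formula holds for the infimum of (2).*

**Theorem 2.2.** *Let $\beta_c=1/(\pi^2+4)$.*

*(i) The function $\tau(\beta)$ is nonincreasing, and $\sqrt\beta\,\tau(\beta)$ is nondecreasing.*

*(ii) We have $\tau(\beta)\ge1-\pi^2\beta/3$, with equality if and only if $\beta\le\beta_c$.*

*(iii) For $\beta\ge\beta_c$ we have $\frac15\le\sqrt\beta\,\tau(\beta)\le\frac5{16}$. The limit $\tau_\infty=\lim_{\beta\to\infty}\sqrt\beta\,\tau(\beta)$ lies in $[\frac2{3\pi},\frac5{16}]$.*

### 2.4 Unknown error rates

Some assumption is needed when the rate is unknown, because a mutation of equal frequency at every site looks like an error. One option is to assume that a fraction of the sites is unmutated, without knowing which. Another is to sequence a *control library* of material known to equal the reference.

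**Theorem 2.3.** *Assume (3), with $T=T(k,b)$.*

*(a) Fix $\alpha\in(0,1)$. Let $N_i\sim\mathrm{Poi}(b_0+\lambda_i)$, where $b_0\in[0,b]$ is unknown and $S\le(1-\alpha)k$. If $\delta T\to\infty$, the minmax risk is $\exp\big(-(4+o(1))\sqrt{\delta T}\big)$, as it is for the known rate $b$.*

*(b) Fix $r>0$. Let $N_i\sim\mathrm{Poi}(b_i+\lambda_i)$, where $b_1,\dots,b_k\in[0,b]$ are unknown. Suppose that independent control counts $M_i\sim\mathrm{Poi}(rb_i)$ are also observed. Then the minmax risk $R$ satisfies*
$$\Psi\big((1+o(1))\delta T(k,b)\big)\le\sqrt R\le\Psi\big((1-o(1))\delta T(k,(1+1/r)b)\big).$$

## 3 RESULTS AND DISCUSSION

### 3.1 The number of genomes

Let $m^*$ be the infimum of the real $m>0$ with $R^*(k,m\eta,mp)\le\varepsilon^2$. Put
$$A=\Psi^{-1}(\varepsilon)=\operatorname{arccosh}^2\frac1{\sqrt{2\varepsilon}},\qquad \nu=\frac{\eta A}{pL^2}.$$
As $\varepsilon\to0$, we have $A\sim\frac14\log^2(1/\varepsilon)$.

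**Corollary 3.1.** *Let $p,\eta,\varepsilon$ depend on $k$, with $\limsup\varepsilon<1/2$ and $\log(1/\varepsilon)=o(L)$. Then*
$$m^*\sim\frac A{pL}\,\Pi(\nu),\qquad\text{where } \Pi(\nu)=\frac1{\tau(\beta)}\ \text{ and }\ \beta\tau(\beta)=\nu .$$
*For $\nu\le\nu_c=\beta_c\tau(\beta_c)\approx0.055$,*
$$\Pi(\nu)=\frac2{1+\sqrt{1-4\pi^2\nu/3}} .$$
*For $\nu\ge\nu_c$ we have $10\nu\le\Pi(\nu)\le25\nu$. If $\nu\to\infty$, then*
$$m^*\sim\frac{\eta A^2}{\tau_\infty^2\,p^2L^3}.$$

*Proof.* Let $y(m)=mpL\,\tau(m\eta/L)$, which is the value of $\delta T$. By Theorem 2.2(i), $\sqrt a\,y(m)\le y(am)\le a\,y(m)$ for $a\ge1$. So $y(m_0)=A$ has a unique solution. The risk is nonincreasing in $m$, by Poisson thinning. Theorem 2.1 at $m=(1\pm\gamma)m_0$, for each small $\gamma>0$, gives $m^*\sim m_0$. Now put $\beta=m_0\eta/L$ and apply Theorem 2.2(ii) and (iii), noting that $\Pi(\nu)=\nu/(\beta\tau(\beta)^2)$. ∎

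The factor $\Pi(\nu)$ is the price of the errors. It tends to one exactly when $\nu\to0$. Thus the expectation of [1] holds for corrected estimators, over a range of error rates much wider than $\eta\le p$.

For comparison, consider counting the sites whose count exceeds a threshold, at fixed $\varepsilon<1/2$. Accuracy at both $\lambda\equiv0$ and $\lambda\equiv\delta$ requires the threshold to distinguish $\mathrm{Poi}(b)$ from $\mathrm{Poi}(b+\delta)$. This takes $\sqrt{b+\delta}-\sqrt b$ of order one. The resulting orders for $m$ are as follows.

| Error rate | Threshold counting | Optimal estimator |
|---|---|---|
| $\eta\le p$ | $1/p$ | $1/(pL)$ |
| $p\le\eta\le pL^2$ | $\eta/p^2$ | $1/(pL)$ |
| $\eta\ge pL^2$ | $\eta/p^2$ | $\eta/(p^2L^3)$ |

The proof of the corollary also applies to Theorem 2.3, with $\eta$ a known upper bound on the rates. In setting (a), $m^*$ is asymptotically unchanged if $\varepsilon\to0$. In setting (b), it grows by a factor of at most $1+1/r+o(1)$, not counting the control, and it is asymptotically unchanged if $\nu\to0$.

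### 3.2 Binomial and Gaussian observations

Corollary 3.1 also holds for independent counts $N_i\sim\mathrm{Bin}(m,\eta+(1-\eta)p_i)$, provided that $\eta\to0$ and $p=o(L^{-2})$.

For the lower bound, throw a Poisson number of balls, with mean $-m\log[(1-\eta)(1-p_i)]$, into $m$ bins. The number of occupied bins has exactly this binomial law. So the binomial problem is at least as hard as a Poisson problem with parameters $(1+o(1))\eta$ and $(1+o(1))p$.

For the upper bound, use only a $\mathrm{Poi}((1-\gamma)m)$ number of genomes at each site, independently across sites. Since $m_0/L\to\infty$, enough genomes are available except with probability smaller than every power of $1/k$. On that exceptional event, output zero.

**Corollary 3.2.** *Let $Y_i\sim\mathcal N(\theta_i,1)$, $i\le k$, be independent, with $\theta_i\in\{0\}\cup[\theta,\infty)$. Suppose that $\theta L^{3/2}$ is bounded away from zero and is $o(L^2)$. Then the minmax root mean squared error for the fraction of nonzero means is $\Psi\big((1+o(1))\tau_\infty\theta L^{3/2}\big)$.*

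*Proof.* Take $b/L\to\infty$ and $\lambda_i=\sqrt b\,\theta_i$, so that $\delta T\sim\tau_\infty\theta L^{3/2}$. The statistic $\exp(-w\sqrt b\,Y_i-bw^2/2)$ satisfies (1), which gives the upper bound.

The priors in Section S4 are supported on $\theta_i\le L^2$ for large $k$. Let $U_i$ be uniform on $[0,1]$. For fixed $k$, the law of $(N_i+U_i-b)/\sqrt b$ tends to that of $Y_i$ in total variation as $b\to\infty$, uniformly on this range. Choose $b$ so that the distance is at most $k^{-2}$. The same priors then give the lower bound. ∎

## CONCLUSION

In the independent-site model with a known error rate, and at fixed accuracy, sequencing errors are asymptotically free exactly when $\eta=o(p\log^2k)$. Their price at higher rates is determined by the single function $\tau$. We have no closed form for $\tau$ beyond $\beta_c$, and we have not determined the exact constant for a control library at all error rates.

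## REFERENCES

[1] V. Rana, E. Chien, J. Peng, and O. Milenkovic, "Small-sample estimation of the mutational support and distribution of SARS-CoV-2," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, vol. 20, 2023.

[2] G. Valiant and P. Valiant, "Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[3] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[4] I. Chien and O. Milenkovic, "Regularized weighted Chebyshev approximations for support estimation," arXiv:1901.07506.

[5] E. Chien, O. Milenkovic, and A. Nedich, "Support estimation with sampling artifacts and errors," in *Proc. ISIT*, 2021.

[6] G. Achaz, "Testing for neutrality in samples with sequencing errors," *Genetics*, vol. 179, 2008.

[7] C.-H. Chiu and A. Chao, "Estimating and comparing microbial diversity in the presence of sequencing errors," *PeerJ*, vol. 4, 2016.

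[8] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021.

[9] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *Ann. Statist.*, vol. 47, 2019.

[10] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[11] E. Eriksson, "The unseen species problem revisited," arXiv:2602.08769.

[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*. Springer, 2001.

[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.

## SUPPLEMENT

### S1 The obstacle problem: proof of Theorem 2.2

We use standard facts from [13, Chs. 4–5]. The majorant $V_g$ exists and is harmonic off the support of $g$. If that support is compact in $\mathbb H$, then $V_g$ is a Green potential,
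$$V_g(w)=\int G(w,z)\,d\sigma(z),\qquad G(w,z)=\log\Big|\frac{w+\bar z}{w-z}\Big|,$$
with $\sigma\ge0$ carried by the support. In this case $\operatorname{cap}(g)=\int2\operatorname{Re}z\,d\sigma$.

Suppose that $g\le1$ vanishes for $|w|\ge3$. Then $V_g\le1$, and $V_g(w)$ is at most $2/\pi$ times the angle subtended at $w$ by $[-3i,3i]$. By Schwarz reflection, $V_g(1/u)$ extends to a harmonic function on $|u|<1/3$ that is odd in $\operatorname{Re}u$ and bounded by one. Interior derivative estimates give
$$V_g(w)=\big(\operatorname{cap}(g)+O(1/|w|)\big)\operatorname{Re}(1/w),\qquad |w|\ge6, \tag{4}$$
with an absolute constant.

The functional cap is monotone, subadditive and positively homogeneous. It also satisfies $\operatorname{cap}(g(\cdot/a))=a\operatorname{cap}(g)$.

*Part (i).* The obstacle $g_\beta$ decreases with $\beta$. The obstacle
$$g_\beta(w/\sqrt\beta)=\tfrac12(1-|w|^2)_+\mathbf 1_{\sqrt\beta D}(w)$$
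increases with $\beta$ and has capacity $\sqrt\beta\,\tau(\beta)$. As a consequence,
$$T(k,b)\le T(k^a,b)\le a^{3/2}\,T(k,b),\qquad a\ge1. \tag{5}$$

*Part (ii).* Use the coordinate $u=1/w=x+iy$. Then $D=\{x>1/2\}$, and on $D$ the obstacle is the positive part of $Q=\frac12-\beta/(2|u|^2)$. On the strip $0<x<1/2$, the bounded harmonic function with boundary values $0$ and $Q$ is
$$H=x-\beta\int_0^\infty e^{-\xi/2}\,\frac{\sinh(\xi x)}{\sinh(\xi/2)}\cos(\xi y)\,d\xi .$$
Write $V=V_{g_\beta}$. The minimum principle on slightly wider strips gives $V\ge H$ in the limit. Hence
$$\tau(\beta)\ge H_x(0,0)=1-2\beta\int_0^\infty\frac{\xi\,d\xi}{e^\xi-1}=1-\frac{\pi^2\beta}3 .$$

Let $W$ equal $H$ on the strip and $Q$ for $x\ge1/2$. Since $Q$ is superharmonic, $W$ is superharmonic exactly when $H_x\ge Q_x$ on the line $x=1/2$. On that line,
$$Q_x=\frac{\beta}{2|u|^4}\le8\beta,\qquad H_x\ge1-\beta\int_0^\infty\xi e^{-\xi/2}\coth(\xi/2)\,d\xi=1-(\pi^2-4)\beta .$$
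Here the integral equals $4+2\sum_{j\ge1}(j+\frac12)^{-2}$. Both bounds are attained at $y=0$, so $W$ is superharmonic exactly when $\beta\le\beta_c$. In that case $\beta<1/4$, so $W\ge0$ and $W$ majorizes $g_\beta$. This proves equality.

Conversely, suppose that equality holds. The Hopf lemma at $u=0$ and the strong minimum principle give $V=H$ on the strip. Also $V\ge W$ off the line $x=1/2$. Apply the mean value inequality for $V$ at centers tending to $u=1/2$ from within the strip. It shows that $W(1/2)$ is at least the mean of $W$ over any small circle about $1/2$. For radius $\rho$, that mean is
$$W(1/2)+\frac\rho\pi\,(Q_x-H_x)(1/2)+O(\rho^2).$$
Hence $\beta\le\beta_c$.

*Part (iii).* The lower bounds follow from (i) and (ii), evaluated at $\beta=\beta_c$ and $\beta=\pi^{-2}$. For the upper bound, write $w=\sinh(\xi+i\phi)$ with $\xi>0$ and $|\phi|<\pi/2$. Then
$$1-|w|^2=\cos^2\phi-\sinh^2\xi\le(1-\sinh^2\xi)\cos\phi\le\tfrac54e^{-\xi}\cos\phi .$$
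The last step holds because $e^\xi(1-\sinh^2\xi)$ is largest at $e^{2\xi}=1+2/\sqrt3$, where it is below $1.241$. So the positive harmonic function $\frac58e^{-\xi}\cos\phi$ majorizes $\frac12(1-|w|^2)_+$. On the real axis it is asymptotic to $5/(16w)$. ∎

### S2 Duality and the upper bound in Theorem 2.1

We rescale so that all error rates can be treated together. Put
$$\beta=b/L,\quad s=\sqrt{1+\beta},\quad x=\lambda/s,\quad d=\delta/s,\quad g(w)=g_\beta(w/s),\quad c=\operatorname{cap}(g).$$
If $g(w)>0$, then $|w|<2s$ and $(1-s^{-2})|w|^2<1$, so $|w|<\sqrt5$. By Theorem 2.2, $c=s\tau(\beta)\in[1/5,2]$. Moreover $cLd=\delta T$, so (3) gives $d=o(L)$.

An *exponential sum* is a finite sum $f(x)=\sum_ja_je^{-w_jx}$ with $g(w_j)>0$ and terms closed under conjugation. Its *cost* is $\sum_j|a_j|e^{-Lg(w_j)}$, which is the regularizer in (2). For closed $X\subset[0,\infty)$, define a seminorm on the real space $C_0(X)$ by
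$$\|\varphi\|_X=\inf_f\Big(\sup_X|\varphi-f|+\operatorname{cost}(f)\Big).$$
The infimum of (2) is at most $\|\mathbf 1_{\{0\}}\|_X$ for $X=\{0\}\cup[d,\infty)$.

Call a signed measure $\mu$ *admissible* if its total variation norm is at most one and $F(w)=\int e^{-wx}d\mu(x)$ satisfies $|F|\le e^{-Lg}$ on $\mathbb H$. By the Riesz theorem, the linear functionals dominated by $\|\cdot\|_X$ are exactly the admissible measures on $X$. The Hahn–Banach theorem therefore gives
$$\|\varphi\|_X=\max\Big\{\int\varphi\,d\mu:\ \mu\text{ admissible on }X\Big\}. \tag{6}$$

For admissible $\mu\ne0$, the function $-L^{-1}\log|F|$ is a superharmonic majorant of $g$. Hence $|F|\le e^{-LV_g}$. Fix $\gamma\in(0,1/2]$. By (4), there is $\Lambda=\Lambda(\gamma)$ such that
$$|F(w)|\le\exp\big(-(1-\gamma)cL\operatorname{Re}(1/w)\big),\qquad w\in\mathbb H,\ |w|\ge\Lambda/2. \tag{7}$$

Let $J=\lfloor(1-\gamma)^2cL/\Lambda\rfloor$, and let $\Gamma$ be a standard gamma variable of shape $J+\frac12$. With $(\cdot)_n$ denoting the rising factorial, define
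$$C(y)=\mathbb E\cosh\big(2\sqrt{\Lambda\Gamma y}\big)=\sum_{n\ge0}\frac{(J+\frac12)_n}{(\frac12)_n}\frac{(\Lambda y)^n}{n!}. \tag{8}$$
For $y\le0$ we have $|C(y)|\le1$. For $y\ge0$, Jensen's inequality gives $C(y)\ge\cosh(2\sqrt{\Lambda Jy})$.

**Lemma S1.** *Let $f_y(x)=C(y-x)$. There is $\gamma'>0$, depending only on $\gamma$, such that $\|f_y\|_{[0,\infty)}\le k^{-\gamma'}$ for all $y\in[0,d]$ and all large $k$.*

*Proof.* Comparing powers of $y-x$ shows that
$$\frac{(\frac12)_J}{J!}f_y(x)=\frac1{2\pi i}\oint_{|z|=1-\gamma}(1-z)^{-1/2}\exp\Big(\frac{\Lambda(y-x)}{1-z}\Big)\frac{dz}{z^{J+1}} .$$
On the contour, $w=\Lambda/(1-z)$ satisfies $\Lambda/2\le|w|\le\Lambda/\gamma$ and $\operatorname{Re}(1/w)\ge\gamma/\Lambda$. In particular, $f_y$ vanishes at infinity. Integrate against an admissible $\mu$, and use (7) and $(\frac12)_J/J!\ge1/(2J)$. This gives
$$\Big|\int f_y\,d\mu\Big|\le2J\gamma^{-1/2}e^{\Lambda d/\gamma}\exp\Big(-J\Big[\frac\gamma{1-\gamma}+\log(1-\gamma)\Big]\Big).$$
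The bracket is positive, $J$ has order $L$, and $d=o(L)$. The claim follows from (6). ∎

On $\{0\}\cup[d,\infty)$, the function $f_d/(1+C(d))$ differs from $\mathbf 1_{\{0\}}$ by at most $1/(1+C(d))$. So the infimum of (2) is at most
$$\frac{1+k^{-\gamma'}}{1+C(d)}\le(1+o(1))\,\Psi(\Lambda Jd).$$
Here $\Lambda Jd\sim(1-\gamma)^2\delta T$, and $\gamma$ is arbitrary. Since $\liminf\delta T>0$, a factor $1+o(1)$ can be absorbed into the argument of $\Psi$. This proves the upper bound.

### S3 A lower bound for the approximation problem

We use the Duffin–Schaeffer inequality [14, Sec. 6.2]. It states that an entire function of exponential type at most $a$, real and bounded by one on $\mathbb R$, has modulus at most $\cosh(ay)$ at $iy$.

**Lemma S2.** *Assume (3), where $k$ need not be an integer. There is an admissible measure $\mu$ on $X_0=\{0\}\cup[d,d+L^2]$ with $\mu(\{0\})\ge\Psi((1+o(1))\delta T)$.*

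*Proof.* By (6), it suffices to bound $E=\sup_{X_0}|f-\mathbf 1_{\{0\}}|+\operatorname{cost}(f)$ from below, uniformly over exponential sums $f$. Put
$$\varphi(x)=f(x+d)/E=\sum_ja_je^{-w_jx}.$$
Then $\varphi$ has cost at most one, $|\varphi|\le1$ on $[0,L^2]$, and $1/E\le1+\varphi(-d)$. We bound $\varphi(-d)$.

Fix $\kappa\in(0,1/5]$. Below, $O(\kappa)$ has an absolute constant, while $o(\cdot)$ terms may depend on $\kappa$ but not on $f$. Since $\sum|a_j|\le e^{L/2}$, for large $k$ we have $|\varphi(x)|\le e^{\kappa x}$ for all $x\ge0$. Put $v_j=w_j+2\kappa$.

*Step 1: a Blaschke product that is small at the $v_j$.* Define the enlarged obstacle
$$g^+(w)=\sup\{g(w'):|w-w'-2\kappa|<\kappa\},$$
with $g=0$ off $\mathbb H$. It is supported in $K=\{\operatorname{Re}w\ge\kappa,\ |w|\le3\}$.

Let $a=1+2\kappa/s$. If $g(w')>0$ and $|w-w'-2\kappa|<\kappa$, then $w/a\in sD$ and $|w/a-w'|\le9\kappa$. As $g$ is $1$-Lipschitz on $sD$,
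$$g^+\le g(\cdot/a)+9\kappa\mathbf 1_{\{|w|<3\}},\qquad\text{so}\qquad\operatorname{cap}(g^+)\le c+O(\kappa).$$

Write $V_{g^+}$ as the Green potential of a measure $\sigma$ on $K$. Its mass is $O(1/\kappa)$. Partition $K$ into $O(L^{2/3})$ cells $K_l$ of diameter at most $L^{-1/3}$. Choose $z_l\in K_l$ and set
$$B(w)=\prod_l\Big(\frac{w-z_l}{w+\bar z_l}\Big)^{n_l},\qquad n_l=\lceil L\sigma(K_l)\rceil .$$
Then $\sum2n_l\operatorname{Re}z_l\le L\operatorname{cap}(g^+)+o(L)$. Also $G(w,z)\le2\operatorname{Re}z\operatorname{Re}w/|w-z|^2$. Hence, for some $c'$ with $c\le c'\le c+O(\kappa)$,
$$|B(w)|\ge\exp(-c'L\kappa^2\operatorname{Re}w) \tag{9}$$
on the boundary $\mathcal B$ of the half-disc $\{w\in\mathbb H:|w|<1/\kappa\}$.

The mean of $G(\cdot,z)$ over the circle $|w-v_j|=\kappa/2$ is
$$\bar G_j(z)=\log|v_j+\bar z|-\log\max(|v_j-z|,\kappa/2).$$
This function is $O(1/\kappa)$-Lipschitz and satisfies $0\le\bar G_j(z)\le G(v_j,z)$. On the circle, $V_{g^+}\ge g(w_j)$. Therefore
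$$-\log|B(v_j)|\ge L\int\bar G_j\,d\sigma-o(L)\ge Lg(w_j)-o(L).$$
It follows that $\sum_j|a_jB(v_j)|\le e^{o(L)}$.

*Step 2: the Laplace transform.* Let
$$\Phi(w)=\sum_j\frac{a_j}{v_j-w},\qquad \Phi_1(w)=\sum_j\frac{a_jB(v_j)}{v_j-w}.$$
On the imaginary axis, $\Phi(w)=\int_0^\infty\varphi(x)e^{(w-2\kappa)x}dx$, so $|\Phi|\le1/\kappa$. On that axis and on $\mathcal B$, we have $|\Phi_1|\le e^{o(L)}$.

The function $B\Phi-\Phi_1$ is analytic on $\overline{\mathbb H}$ and vanishes at infinity. By the maximum principle, it is bounded by $e^{o(L)}$. With (9), this gives
$$|\Phi(w)|\le\exp\big(o(L)+c'L\kappa^2\operatorname{Re}w\big),\qquad w\in\mathcal B. \tag{10}$$

*Step 3: reduction to a function of exponential type.* Let $\chi(\xi)=e^{-3\kappa\xi^2}\varphi(\xi^2)$. It is real and bounded by one on $\mathbb R$. It is a sum of Gaussians, so the residue theorem gives its Fourier transform as
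$$\hat\chi(y)=-\frac1{2\pi i}\oint_{\mathcal B}\Phi(w)\sqrt{\frac\pi{w+\kappa}}\exp\Big(-\frac{y^2}{4(w+\kappa)}\Big)dw .$$
On $\mathcal B$,
$$\operatorname{Re}\frac1{w+\kappa}\ge\frac{\kappa^2(\operatorname{Re}w+\kappa)}{(1+\kappa^2)^2}.$$
Put $t=(1+\kappa^2)^2c'L$. For $y^2\ge4t$, (10) yields $|\hat\chi(y)|\le\exp(o(L)-\kappa^3y^2/5)$. Since $d=o(L)$,
$$\int_{|y|\ge2\sqrt t}|\hat\chi(y)|\,e^{\sqrt d\,|y|}dy=o(1).$$

Removing the frequencies $|y|\ge2\sqrt t$ thus changes $\chi$ by $o(1)$ on the strip $|\operatorname{Im}\xi|\le\sqrt d$. What remains is real on $\mathbb R$ and has exponential type at most $2\sqrt t$. By the Duffin–Schaeffer inequality,
$$\varphi(-d)\le|\chi(i\sqrt d)|\le(1+o(1))\cosh(2\sqrt{td}).$$
Finally, $td=(1+O(\kappa))\delta T$, and $\kappa$ is arbitrary. ∎

### S4 The lower bound in Theorem 2.1

*The priors.* Fix $\gamma\in(0,1/2)$ and put $\zeta=k^{-(1+\gamma)/2}$. Apply Lemma S2 with $k^{1+\gamma}$ in place of $k$, and return to the variable $\lambda$. The symbols $L,\beta,s,T$ still refer to $k$, and $\delta=o(sL)$.

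The resulting measure has Laplace transform at most $\zeta e^{b|w|^2/2}$ in modulus on $\overline D$. In particular, its total mass is at most $\zeta$ in absolute value. Subtract this mass from the atom at zero and divide by $1+\zeta$. We obtain a measure $\mu$ on $\{0\}\cup[\delta,\delta+4sL^2]$, of total mass zero and norm at most one. Its Laplace transform satisfies
$$|F(w)|\le\min\big(1,2\zeta e^{b|w|^2/2}\big),\qquad w\in\overline D. \tag{11}$$
By (5), for large $k$,
$$\mu(\{0\})\ge\Psi\big((1+\gamma)^2\delta T\big)=k^{-o(1)}.$$

Let $\pi_*$ be the equal mixture of the point mass at $\delta$ and the uniform law on $[\delta,\delta+10sL^2]$. With $\mu=\mu_+-\mu_-$ the Jordan decomposition, define the probability measures
$$\pi_\pm=2(1-\gamma)\mu_\pm+\big(1-(1-\gamma)\|\mu\|\big)\pi_* .$$
Let $q_\pm$ and $q_*$ be the corresponding laws of one count. Put $\Delta_j=\int\mathbb P(\mathrm{Poi}(b+\lambda)=j)\,d\mu(\lambda)$. Since $q_\pm\ge\gamma q_*$, the squared Hellinger distance between $q_+$ and $q_-$ is at most
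$$\sum_j\frac{(q_+(j)-q_-(j))^2}{q_+(j)+q_-(j)}\le2\sum_j\min\Big(|\Delta_j|,\frac{\Delta_j^2}{\gamma q_*(j)}\Big). \tag{12}$$
We show that this is $o(1/k)$.

*A coefficient bound.* With $w=1-z$, we have $\sum_j\Delta_jz^j=e^{-bw}F(w)$. Let $z=\sqrt\rho\,e^{i\phi}$, where $\rho\le1$ and $|\phi|\le\pi$. Then
$$|e^{-bw}|=e^{b(\rho-1)/2}e^{-b|w|^2/2},\qquad |w|\ge|\phi|/\pi .$$
A weighted geometric mean of the two bounds in (11) gives
$$e^{-b|w|^2/2}|F(w)|\le(2\zeta)^{1-1/L}e^{-\beta|w|^2/2}\le2e\,\zeta\, e^{-\beta\phi^2/(2\pi^2)} .$$
The average of the right side over $\phi$ is $O(\zeta/s)$. Cauchy's formula gives
$$\Delta_j^2\le O(\zeta^2/s^2)\,\rho^{-j}e^{b(\rho-1)},\qquad 0<\rho\le1. \tag{13}$$

*Summation.* Let $I=[b-3\sqrt{bL},\ b+\delta+5sL^2]$. It contains $O(sL^2)$ integers. Poisson tail bounds give $\sum_{j\notin I}|\Delta_j|\le k^{-4}$ for large $k$. We claim that, uniformly over nonnegative integers $j\in I$,
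$$\Delta_j^2/q_*(j)\le k^{o(1)}\zeta^2/s. \tag{14}$$

Suppose first that $j\ge b+\delta$. Let $\Gamma_{j+1}$ be a gamma variable of shape $j+1$. Its median is at least $j$, and its variance is $O(s^2L^2)$. Hence
$$q_*(j)\ge\frac{\mathbb P(b+\delta\le\Gamma_{j+1}\le b+\delta+10sL^2)}{20sL^2}\ge\frac{1/2-o(1)}{20sL^2}.$$
Now (13) with $\rho=1$ gives (14).

Suppose next that $j<b+\delta$. Take $\rho=j/(b+\delta)$, as a limit if $j=0$. From $j!\le e\sqrt{j+1}\,(j/e)^j$ we get
$$\rho^{-j}e^{b(\rho-1)}\le e\sqrt{j+1}\;e^{\delta(1-\rho)}\,\mathbb P(\mathrm{Poi}(b+\delta)=j).$$
The probability is at most $2q_*(j)$, and $\sqrt{j+1}=O(sL)$. Also $1-\rho=O(1/s)$. This is trivial for $\beta\le1$, and for $\beta>1$ it follows from $1-\rho\le(\delta+3\sqrt{bL})/b$. Hence $\delta(1-\rho)=o(L)$, and (14) follows.

Thus (12) is at most $k^{-1-\gamma+o(1)}$. The total variation distance between $q_+^{\otimes k}$ and $q_-^{\otimes k}$ therefore tends to zero.

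*Conclusion.* Draw the $\lambda_i$ independently from $\pi_+$, or independently from $\pi_-$. In each case $S/k$ has standard deviation at most $k^{-1/2}$. Its two means differ by $2(1-\gamma)\mu(\{0\})$. Le Cam's two-point bound and the triangle inequality in $L^2$ give
$$\sqrt{R^*}\ge(1-o(1))(1-\gamma)\mu(\{0\})-k^{-1/2}\ge(1-2\gamma)\,\Psi\big((1+\gamma)^2\delta T\big)$$
for large $k$. Since $\gamma$ is arbitrary, the lower bound follows. The infimum of (2) is at least $\sqrt{R^*}$, so Theorem 2.1 is proved. ∎

### S5 Proof of Theorem 2.3

*Part (b).* For the lower bound, take every $b_i=b$. The controls then carry no information, and Theorem 2.1 applies. For the upper bound, replace $h_w(N_i)$ by
$$(1-w)^{N_i}(1+w/r)^{M_i}.$$
Its mean is $e^{-\lambda_iw}$, whatever the value of $b_i$. Its second absolute moment is at most $e^{(1+1/r)b|w|^2}$. So (2) holds with $(1+1/r)b$ in place of $b$. Condition (3) is preserved, by Theorem 2.2(i).

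*Part (a).* For the lower bound, take $b_0=b$ and allow mutations only on $\lfloor(1-\alpha)k\rfloor$ fixed sites. Then apply Theorem 2.1 and (5).

For the upper bound, use the notation of Section S2, and let $y_1=(1-\gamma)d$ and $y_2=d$. For each $y\in\{y_1,y_2\}$, Lemma S1 gives an exponential sum $\sum_ja_je^{-w_jx}$ whose cost and uniform distance from $f_y$ are at most $2k^{-\gamma'}$. Say that a parameter $(b',\lambda')$ of the model *fits* if, for both sums,
$$\sum_j|a_j|\,\Big|\frac1k\sum_{i=1}^k\Big((1-w_j/s)^{N_i}e^{b'w_j/s}-e^{-\lambda_i'w_j/s}\Big)\Big|\le1 .$$
Output the smallest support size of a fitting parameter, or zero if none fits. By (1) and Markov's inequality, the true parameter fits with probability at least $1-4k^{-\gamma'}$.

Consider two fitting parameters, with rates $b'\le b''$ and unmutated fractions $\alpha',\alpha''\ge\alpha$. Put $v=(b''-b')/s$. In the second fit condition, multiply the $j$th inner average by $e^{-vw_j}$, which has modulus at most one. The data terms of the two conditions then agree. Since $|f_y|\le1$ on $[d,\infty)$, subtracting gives, for large $k$,
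$$|\alpha'C(y)-\alpha''C(y-v)|\le5,\qquad y\in\{y_1,y_2\}.$$
As $\delta T\to\infty$, we have $C(y)\to\infty$. So $C(y-v)>1$, which forces $v<y$. Moreover,
$$A_y:=\log\frac{C(y)}{C(y-v)}=\log\frac{\alpha''}{\alpha'}+O\Big(\frac1{C(y_1)}\Big). \tag{15}$$

We next estimate $C'/C$ uniformly on $[d/4,d]$. The ratio of consecutive terms in (8) is
$$\frac{(J+n+\frac12)\Lambda y}{(n+\frac12)(n+1)},$$
which decreases in $n$. Let $n_0=\sqrt{\Lambda Jy}$, so that $n_0\to\infty$ and $n_0=o(J)$. At $n=\lfloor un_0\rfloor$, with $u>0$ fixed, the ratio tends to $u^{-2}$. The terms therefore decay geometrically outside any fixed relative neighborhood of $n_0$. It follows that
$$C'(y)/C(y)\sim n_0/y=\sqrt{\Lambda J/y}.$$

By (15), $A_y$ is bounded. Since $Jd\to\infty$, this forces $v=o(d)$. Consequently $A_y=(1+o(1))\,v\sqrt{\Lambda J/y}$, and
$$A_{y_2}=\big(\sqrt{1-\gamma}+o(1)\big)A_{y_1}.$$
But (15) also gives $A_{y_1}-A_{y_2}=O(1/C(y_1))$. Hence $A_{y_1}=O(1/C(y_1))$, and by (15) again $|\alpha'-\alpha''|=O(1/C(y_1))$. The constants depend only on $\alpha$ and $\gamma$.

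The risk is therefore at most
$$O\big(C(y_1)^{-2}\big)+4k^{-\gamma'}\le\exp\Big(-\big(4(1-\gamma)^{3/2}-o(1)\big)\sqrt{\delta T}\Big),$$
where we used $\sqrt{\delta T}=o(L)$. Since $\gamma$ is arbitrary, the proof is complete. ∎
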